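# The critical moment condition for the central limit theorem under ρ-mixing

Claude

*Autonomous unpublished manuscript*

Let $\{X_j\}$ be a centered, strictly stationary process with $\rho(n)\le r(n)$, where $r(n)\downarrow0$, and put $R(x)=\sum_{k\le x}r(k)/k$. If the variances $\sigma_n^2$ of the partial sums tend to infinity and $EX_0^2\exp\{\kappa R(X_0^2)\}<\infty$ for some $\kappa>3/\pi$, then the central limit theorem holds. For every $r$ with $R(\infty)=\infty$, it can fail although this moment is finite for all $\kappa<3/\pi$. When $\liminf\sigma_n^2/n>0$, the critical value is $1/\pi$. The boundary values are not decided. The proof rests on an inequality for sums of terms which are rarely nonzero.

*central limit theorem \* ρ-mixing \* (α, β)-mixing \* rare events \* recursive density estimate*

## 1. Introduction

Let $\{X_j;\,j\in\mathbb Z\}$ be a strictly stationary ρ-mixing process with mean zero and finite variance. Put $S_n=X_1+\dots+X_n$ and suppose that $\sigma_n^2=ES_n^2\to\infty$. Ibragimov (1975) proved the central limit theorem when $\sum\rho(2^j)<\infty$, and also, with no mixing rate, when $E|X_0|^{2+\delta}<\infty$. In between, a slower rate $\rho(n)\le r(n)$ can be traded against the moment condition

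$$EX_0^2\exp\{\kappa R(X_0^2)\}<\infty,\qquad R(x)=\sum_{1\le k\le x}r(k)/k. \tag{1.1}$$

Peligrad (1987) showed that (1.1) suffices for large enough $\kappa$; her condition involves $\exp\{(2+\varepsilon)\sum\rho(2^j)\}$. Bradley (1987) gave counterexamples for small $\kappa$. The gap between these results was examined recently by Matsui (2026).

The same exponential factor occurs in density estimation. Cai (1991) obtained almost sure rates for recursive kernel estimators under $(\alpha,\beta)$-mixing from a moment inequality containing such a factor, under assumptions which keep it bounded. The summands of a compactly supported kernel estimator are nonzero only rarely, and so are the terms removed by truncation in the central limit problem. Both problems thus lead to the question of how strongly rare events can cluster under a given mixing rate.

This paper answers that question and deduces that the critical value in (1.1) is

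$$\kappa=\frac3\pi=\frac2\pi+\frac1\pi .$$

To first order in the exponent, $\sigma_n^2/n$ can decay like $\exp\{-(2/\pi)R(n)\}$ and no faster. This is a quantitative form of the theory of Helson and Szegő (1960). The main new fact is that dependence can inflate the variance of a sum of rare terms only by $\exp\{(1/\pi)R(n)\}$. We prove it by discounting pairs of rare events according to the gaps between them. The truncation scheme follows Peligrad (1987), and the use of independent building blocks in the counterexamples follows Bradley (1987).

Section 2 contains the results, some known lemmas and the basic inequality. Section 3 contains the proofs.

## 2. Main results

All sequences are real and strictly stationary. The coefficient $\rho(n)$ is the largest correlation between a square integrable function $f$ of $\{X_j;j\le0\}$ and one, $g$, of $\{X_j;j\ge n\}$. For $\alpha+\beta=1$, the sequence is $(\alpha,\beta)$-mixing with coefficients $\lambda(n)\downarrow0$ if

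$$|\mathrm{Cov}(f,g)|\le\lambda(n)\|f\|_{1/\alpha}\|g\|_{1/\beta}$$

for functions of this past and future. The case $\alpha=\beta=\frac12$ is ρ-mixing.

Throughout, $r(n)\in[0,1]$ is nonincreasing and tends to zero, and $r(x)=r(\lceil x\rceil)$. Thus $R(x)=\mathrm o(\log x)$ and $e^{R}$ is slowly varying. A sequence is of class $M(r)$ if $\rho(n)\le r(n)$ for all $n\ge1$.

### 2.1. The central limit theorem

**Theorem 2.1.** *Let $EX_0=0$ and $EX_0^2<\infty$. Each of the following conditions implies that $S_n/\sigma_n\to N(0,1)$ in distribution.*

(a) *$\{X_j\}$ is of class $M(r)$, $\sigma_n^2\to\infty$, and* (1.1) *holds for some $\kappa>3/\pi$.*

(b) *$\{X_j\}$ is of class $M(r)$, $\liminf\sigma_n^2/n>0$, and* (1.1) *holds for some $\kappa>1/\pi$.*

(c) *$\{X_j\}$ is $(\alpha,\beta)$-mixing with $\alpha,\beta>0$, $\liminf\sigma_n^2/n>0$, and* (1.1) *holds with $\Lambda(x)=\sum_{k\le x}\lambda(k)/k$ in place of $R$ for some $\kappa>\kappa_0$, where $\kappa_0$ is an absolute constant.*

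**Theorem 2.2.** *Suppose that $R(\infty)=\infty$. For each of* (a) *and* (b) *there is a centered sequence of class $M(r)$ with the stated properties, such that $S_n/\sigma_n\to0$ in probability along a subsequence.*

(a) *$\sigma_n^2\to\infty$, and* (1.1) *holds for all $\kappa<3/\pi$.*

(b) *$\inf\sigma_n^2/n>0$, and* (1.1) *holds for all $\kappa<1/\pi$.*

**Remark 2.1.** Let $r(n)\sim c/\log n$ and $\sigma_n^2\to\infty$. The condition $EX_0^2\log^a(2+|X_0|)<\infty$ is sufficient if $a>3c/\pi$ and insufficient if $a<3c/\pi$. Matsui (2026) considers $r(n)\sim a(\log n)^{-1}(\log\log n)^{b-1}$, $0<b<1$, with the moment function $x^2\exp\{(\log\log x)^b\}$. Here the critical value is $a=\pi b/3$.

**Remark 2.2.** No regularity of $r$ is required beyond monotonicity. We do not decide the cases $\kappa=3/\pi$ in (a) and $\kappa=1/\pi$ in (b).

**Remark 2.3.** Put $\gamma=\min\{\alpha^{-1},\beta^{-1}\}$. Reduction to ρ-mixing leads to the condition $\sum\lambda^{\gamma/2}(2^j)<\infty$, as in Cai (1991). When $\alpha,\beta>0$ and $\liminf\sigma_n^2/n>0$, part (c) gives the central limit theorem under second moments and $\sum\lambda(2^j)<\infty$. No sharpness is claimed for $\kappa_0$.

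### 2.2. Recursive density estimators

Let $X_j^*=(X_{j+i_1},\dots,X_{j+i_d})$, where $1\le i_1<\dots<i_d$, and put

$$\hat f_n(x)=n^{-1}\sum_{j=1}^nh_j^{-d}K\big((x-X_j^*)/h_j\big).$$

**Theorem 2.3.** *Let $\{X_j\}$ be of class $M(r)$ and let $X_0^*$ have a bounded density. Let $K$ be Lipschitz with compact support, and $h_j=j^{-b}$ with $0<b<1/d$. Then, for every $\varepsilon>0$,*

$$\sup_x\mathrm{Var}\,\hat f_n(x)=\mathrm O\Big(\frac1{nh_n^d}\exp\Big\{\frac{2R(n)-R(h_n^{-d})}\pi+\varepsilon R(n)\Big\}\Big).$$

**Remark 2.4.** For $r(n)\sim c/\log n$, the variance exceeds the order $(nh_n^d)^{-1}$ by at most a factor $(\log n)^{c/\pi+\mathrm o(1)}$. No joint density of $(X_0^*,X_j^*)$ is assumed.

Below, $C$ and $c$ are positive constants which may change from line to line, and $T_n=\xi_1+\dots+\xi_n$. We use the following known results.

**Lemma 2.1.** *Let $\{X_j\}$ be centered, square integrable and ρ-mixing, with $\sigma_n^2\to\infty$. Then $\sigma_n^2/n$ is slowly varying. If $S_n^2/\sigma_n^2$ is uniformly integrable, then $S_n/\sigma_n\to N(0,1)$.*

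**Proof.** See Ibragimov (1975) and Denker (1986). □

**Lemma 2.2.** *Let $q\ge2$ and $Q(n)=\sum_{k\le n}r(k)^{2/q}/k$. There is $C=C(q,r)$ such that every centered sequence of class $M(r)$ satisfies*

$$E|T_n|^q\le C\big(n^{q/2}e^{CR(n)}\|\xi_0\|_2^q+ne^{CQ(n)}E|\xi_0|^q\big).$$

**Proof.** See Shao (1995). □

**Lemma 2.3.** (a) *For countably many independent sequences, the coefficient $\rho(n)$ of the joint sequence is the supremum of their coefficients.*

(b) *For a Gaussian sequence, $\rho(n)$ can be computed from linear $f$ and $g$.*

(c) *An $(\alpha,\beta)$-mixing sequence satisfies $\rho(n)\le4\lambda^{\gamma/2}(n)$.*

**Proof.** See, respectively, Csáki and Fischer (1963), Kolmogorov and Rozanov (1960), and Bradley and Bryc (1985) or Cai (1991, Lemma 2.2). □

**Lemma 2.4.** *Let $\{\Pi_c\}$ be countably many independent Poisson variables with means $\nu(c)$. Let $D_cF$ be the change in $F=F(\Pi)$ when $\Pi_c$ is increased by one, and let the contraction $J$ multiply the $k$th chaos by $(k+1)^{-1/2}$. For bounded $F$ and $G$,*

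$$\mathrm{Cov}(F,G)=\sum_c\nu(c)\,E(JD_cF\cdot JD_cG).$$

**Proof.** This is the Fock space isometry; see Last and Penrose (2011). □

Our basic inequality is the following.

**Theorem 2.4.** *Let $\varepsilon>0$.*

(a) *There is $C=C(\varepsilon,r)$ such that, if $\{\xi_j\}$ is square integrable and of class $M(r)$, $P(\xi_0\ne0)\le u\le1$ and $m=\min\{n,1/u\}$, then*

$$\mathrm{Var}\,T_n\le Cn\,E\xi_0^2\,\exp\Big\{\frac1\pi R(m)+\frac2\pi\big(R(n)-R(m)\big)+\varepsilon R(n)\Big\}.$$

(b) *If $\{X_j\}$ is centered, square integrable and of class $M(r)$, and $\sigma_n^2\to\infty$, then $\sigma_n^2\ge cn\exp\{-(2/\pi+\varepsilon)R(n)\}$ for large $n$.*

**Remark 2.5.** Let $R(\infty)=\infty$. Steps 1 and 2 of the proof of Theorem 2.2 show that neither $1/\pi$ in (a) nor $2/\pi$ in (b) can be lowered.

## 3. Proofs

**Proof of Theorem 2.4.** *Step 1: the constant $2/\pi$.* Let $\{\xi_j\}$ be centered and of class $M(r)$, with variance 1 and covariances $\gamma_d$. Fix $0<\eta<\frac12$. Separating two blocks by a gap $g$ gives

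$$\|T_{2k}\|_2\le(2+2r(g))^{1/2}\|T_k\|_2+2g.$$

Taking $g$ large, iterating, and using binary expansions, we get $ET_k^2\le Ck^{1+\eta/2}$.

The function $\Phi(t)=\frac12+\sum_{d\ge1}\gamma_de^{-td}$ is half the Poisson integral of the spectral measure at $e^{-t}$. In particular, $|\log\Phi(1)|\le C$. Assume for the moment that

$$\Phi(t)\ge ct^{\eta/4},\qquad0<t\le1. \tag{3.1}$$

With $s=e^{-y}$, put

$$\varphi(y)=\log\Phi(s),\qquad U_y=\sqrt s\sum_{i\ge0}e^{-si}\xi_{-i},\qquad V_y=\sqrt s\sum_{i\ge0}e^{-si}\xi_{i+1}.$$

Summing geometric series gives, with $t=e^{-z}$,

$$EU_yU_z=EV_yV_z=\sqrt{st}\,\frac{\Phi(s)+\Phi(t)}{1-e^{-s-t}},\qquad EU_yV_z=\sqrt{st}\,\frac{\Phi(s)-\Phi(t)}{e^{-s}-e^{-t}}. \tag{3.2}$$

Fix $A>0$. For $x\ge0$, let $(U,V)$ be either $(U_x,V_x)$ or $\int_x^{x+A}(U_y,V_y)\,dy$. The coefficients of $V$ decrease and are $\mathrm O(e^{-x/2})$. By partial summation and (3.1), the sum of its first $\lceil e^{(1-\eta)x}\rceil$ terms has norm at most $Ce^{-\eta x/4}\le Ce^{-\eta x/8}e^{\varphi(x)/2}$. Hence, provided $EV^2\ge ce^{\varphi(x)}$,

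$$|EUV|\le\vartheta(x)EV^2,\qquad\vartheta(x)=r(e^{(1-\eta)x})+Ce^{-\eta x/8}. \tag{3.3}$$

For the first choice of $(U,V)$ the proviso holds, and (3.2) and (3.3) give $|\varphi'(x)|\le\vartheta(x)$. So $\varphi$ varies by at most $A\vartheta(x)$ on $[x,x+A]$, and the proviso also holds for the second choice. For that choice, as $x\to\infty$, with integrals over $[0,A]^2$,

$$e^{-\varphi(x)}EV^2=\iint\frac{dy\,dz}{\cosh\frac12(y-z)}+\mathrm o(1)\le2\pi A+\mathrm o(1),$$

$$e^{-\varphi(x)}EUV=\iint\frac{\varphi(x+y)-\varphi(x+z)}{2\sinh\frac12(y-z)}\,dy\,dz+\mathrm o(\vartheta(x)).$$

Insert these in (3.3) and integrate over $0\le x\le\log n$. Since $\varphi$ is Lipschitz, $\varphi(x+y)-\varphi(x+z)$ integrates to $(y-z)(\varphi(\log n)+\mathrm O(1))$. Moreover, $\int_{\mathbb R}v\,dv/(2\sinh\frac12v)=\pi^2$ and $\int_0^{\log n}\vartheta\le R(n)/(1-\eta)+C$. For $A$ large and $\eta$ small we obtain

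$$|\log\Phi(1/n)|\le(2/\pi+\varepsilon)R(n)+C. \tag{3.4}$$

For (b), take $\xi_j=X_j$, normalized. We have $2\Phi(t)=e^t(1-e^{-t})^2\sum_n\sigma_n^2e^{-tn}$. By Lemma 2.1 and Karamata's Abelian theorem, $2\Phi(1/n)\sim\sigma_n^2/n$. Thus (3.1) holds, and (3.4) proves (b).

For an arbitrary sequence, add independent i.i.d. noise of the same variance. This keeps the class $M(r)$ and makes (3.1) true with an absolute $c$. Comparison of the Fejér and Poisson kernels gives $ET_n^2\le Cn\Phi(1/n)$. Hence always

$$\mathrm{Var}\,T_n\le Cn\,e^{(2/\pi+\varepsilon)R(n)}\,\mathrm{Var}\,\xi_0.$$

The constants depend on $r$ only through an upper bound. The same $C$ therefore serves for each rate $k\mapsto r(mk)$, whose sum $R$ at $k$ is at most $r(m)+R(mk)-R(m)$. Apply this separately to the odd and the even blocks of length $m$. For integers $m\le n$ we get

$$\mathrm{Var}\,T_n\le C\,\frac nm\,e^{(2/\pi+\varepsilon)(R(n)-R(m))}\max_{k\le m}\mathrm{Var}\,T_k. \tag{3.5}$$

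*Step 2: an inequality for gaps.* Let $\{\xi_j\}$ be a 0–1 sequence of class $M(r)$ with $E\xi_0=u$. Call $j$ a point if $\xi_j=1$. Let $D$ be the first positive point, and write $\langle Z\rangle=E(Z\xi_0)$. The shift by $D$ preserves $\langle\cdot\rangle$.

Let $F\ge0$ be a bounded function of the sequence up to the point 0. Let $G\ge0$ be a bounded function of $(\xi_D,\xi_{D+1},\dots)$. Let $a(i)\ge0$ be supported on $1\le i\le b$, and put $A(D)=\sum_{i\le D}a(i)^2$. For every integer $s\ge1$,

$$\Big\langle FG\sum_{i+j=D-s+2}a(i)a(j)\Big\rangle\le(r(s)+bu)\,\langle F^2A(D)\rangle^{1/2}\langle G^2A(D)\rangle^{1/2}. \tag{3.6}$$

Indeed, let $1-i$ be the last point in $(-\infty,0]$, and let $f$ be $a(i)$ times $F$ evaluated there. Let $s-1+j$ be the first point in $[s,\infty)$, and let $g$ be $a(j)$ times $G$ evaluated there. Then $Ef^2=\langle F^2A(D)\rangle$ and $Eg^2=\langle G^2A(D)\rangle$. The left side of (3.6) is the integral of $fg$ over the event that $(0,s)$ contains no point. Each of $f,g$ is nonzero with probability at most $bu$, so $Ef\,Eg\le bu\|f\|_2\|g\|_2$. This proves (3.6).

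Taking $b=2^{j+1}$, $a=1_{[1,b]}$ and $s=\lceil2^{j-1}\rceil$ gives

$$\langle FG;\,2^j\le D<2^{j+1}\rangle\le\theta_j\langle F^2\rangle^{1/2}\langle G^2\rangle^{1/2},\qquad\sum_{2^j\le n}\theta_j\le16(R(n)+nu), \tag{3.7}$$

where $\theta_j=4(r(2^{j-1})+2^{j+1}u)$. If $F,G$ are indicators, so are $f,g$. The same argument then applies under $(\alpha,\beta)$-mixing with coefficients $r$, with $\theta_j\langle F\rangle^\alpha\langle G\rangle^\beta$ as the bound.

*Step 3: a rough moment bound.* Let $\xi_j\ge0$ be $(\alpha,\beta)$-mixing with coefficients $r$, and let $P(\xi_0\ne0)\le u$. We claim that, for an absolute $\kappa_0\ge1$ and $p=2,4$,

$$ET_n^p\le n\,e^{\kappa_0(1+R(n))}E\xi_0^p\qquad\text{if }r(1)+nu\le2^{-17}. \tag{3.8}$$

Suppose first that $R(n)+nu\le2^{-14}$. For a 0–1 sequence, let $I(k)$ be the probability that 0 is a point and the next $k-1$ gaps are at most $n$. Applying (3.7) at the middle gap gives $I(2k)\le2^{-10}I(k)$. Hence

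$$P(T_n\ge k)\le nI(k)\le2^{10}k^{-10}nE\xi_0.$$

For general $\xi_j\ge0$, the event $T_n>x$ implies that, for some $k$, at least $k$ terms exceed $x/(2k^2)$. So

$$P(T_n>x)\le2^{10}n\sum_kk^{-10}P(2k^2\xi_0>x),\qquad ET_n^p\le2^{15}nE\xi_0^p.$$

For (3.8), round $n$ up to a power of two. Apply the last bound to the odd and the even blocks of length $m$. If $2km\le n$ and $R(km)-R(m)\le2^{-15}$, we obtain

$$ET_{2km}^p/(2km)\le2^{18}ET_m^p/m.$$

Start at $m=1$ and always take the largest admissible power of two for $k$. Every step but the last increases $R$ by more than $2^{-15}$. So $n$ is reached in at most $2^{15}R(n)+1$ steps, which proves (3.8).

*Step 4: the constant $1/\pi$.* Return to the 0–1 sequence of Step 2. Fix $0<\delta<\frac14$, and assume that $r(1)+nu\le\min\{2^{-17},\delta^2/\kappa_0\}$. Put

$$L=e^{\kappa_0(1+R(n))},\quad B=L^{1/\delta},\quad\psi(x)=\min\{x,1/x\}^{2\delta},\quad\Psi(x)=\int_0^x\frac{\psi(y)}y\,dy\le\frac1\delta.$$

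For $t\ge1$, give a gap of length $D$ the weight

$$w=w_t(D)=\exp\{-1/L-\delta^2\Psi(D/t)\}\,1\{D\le n\}.$$

Give a pair of points the product of the weights of the gaps between them, an empty product being 1. Let $F$ be the total weight of the pairs $(j,0)$ with $j\le0$, and $G$ that of the pairs $(D,j)$ with $j\ge D$. Both are at most $2L$, and $\langle F\rangle=\langle G\rangle$. Put

$$V(t)=2\langle F\rangle-u,$$

the mean total weight of the pairs $(0,j)$, $j\in\mathbb Z$.

The shift by $D$ turns $F$ into $1+wF$. Hence $\langle wF\rangle=\langle F\rangle-u$ and $\langle F^2\rangle=\langle(1+wF)^2\rangle$. With the symmetric identities for $G$, this gives

$$\langle(1-w^2)F^2\rangle=\langle(1-w^2)G^2\rangle=V.$$

Since $1-w^2\ge1/(2L)$ and $1-w^2\ge2\delta^2(1-\delta)\Psi(D/t)$, we have

$$\langle F^2\rangle\le2LV,\qquad2\delta^2\langle F^2\Psi(D/t)\rangle\le V/(1-\delta), \tag{3.9}$$

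and likewise for $G$. Differentiate the products of weights and shift to the differentiated gap. This gives

$$tV'(t)=2\langle FG\,t\,\partial_tw\rangle\le2\delta^2\langle FG\,\psi(D/t);\,D\le n\rangle. \tag{3.10}$$

Use (3.6) with $a(i)=(\psi(i/t)/i)^{1/2}$ for $i\le b$. As $\psi(y)/y$ decreases, $A(D)\le\Psi(D/t)$. As $\psi(y)y^{-2\delta}$ is nonincreasing, for $D\le b$ we have

$$\sum_{i+j=D-s+2}a(i)a(j)\ge\psi(D/t)\cdot D^{-2\delta}\sum_{i+j=D-s+2}(ij)^{\delta-1/2}.$$

The factor multiplying $\psi(D/t)$ is at least 1 if $s=1$. If $s\ge s_0(\delta)$ and $D\ge2s$, comparison with the beta integral shows that it is at least

$$\pi_\delta=(1-\delta)4^{-\delta}\int_0^1(x(1-x))^{\delta-1/2}dx,$$

and $\pi_\delta\to\pi$ as $\delta\to0$.

With $s=1$ and $b=n$, it follows from (3.6), (3.9) and (3.10) that for all $t\ge1$,

$$tV'/V\le2(r(1)+nu). \tag{3.11}$$

For $s_0B\le t\le n$, take instead $s=\lceil t/B\rceil$ and $b=\sqrt{tn}$. Divide the right side of (3.10) by $V$ and split it into three ranges.

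(i) The range $2s\le D\le b$ contributes at most $(r(t/B)+\sqrt{t/n})/((1-\delta)\pi_\delta)$.

(ii) For $D>b$ we have $\psi(D/t)\le(t/n)^\delta\Psi(D/t)$. By Cauchy–Schwarz and (3.9), this range contributes at most $2(t/n)^\delta$.

(iii) By (3.7) and (3.9), the range $D<2s$ contributes at most

$$4\delta^2L\sum_{2^j\le\min\{n,4t/B\}}\theta_j(2^{j+1}/t)^{2\delta}.$$

Its integral with respect to $dt/t$ is at most $CLB^{-2\delta}(1+R(n))\le C$.

Integrate these bounds against $dt/t$, and use (3.11) on the rest of $[1,nB]$. We get

$$\log\frac{V(nB)}{V(1)}\le2(r(1)+nu)\log(s_0B^2)+\frac{R(n)}{(1-\delta)\pi_\delta}+C\le\Big(4\delta+\frac1{(1-\delta)\pi_\delta}\Big)R(n)+C.$$

Since $w_1\le e^{-\delta/2}$, we have $V(1)\le Cu$. At $t=nB$, every gap of length at most $n$ has weight at least $e^{-2/L}$. Hence $E(T_n^2;T_n\le L)\le e^2nV(nB)$. By (3.8), $E(T_n^2;T_n>L)\le L^{-2}ET_n^4\le nu$. Thus, for small $\delta$,

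$$ET_n^2\le nuH,\qquad H=C(\varepsilon)\,e^{(1/\pi+\varepsilon/2)R(n)}. \tag{3.12}$$

*Step 5: general summands.* Let $\xi_j\ge0$ be of class $M(r)$ with $P(\xi_0\ne0)\le u$, under the smallness assumption of Step 4. For $k\ge0$ put $u_k=2^{-k}u$ and $y_k=\inf\{y\ge0:P(\xi_0>y)\le u_k\}$. Let $N_k$ count the $j\le n$ with $\xi_j>y_k$. Then

$$T_n\le\sum_ky_{k+1}N_k,\qquad\sum_ky_{k+1}^2u_k\le4E\xi_0^2.$$

For $k\le l$ we have $EN_kN_l\le\|N_k\|_4\|N_l\|_{4/3}$ and $N_l^{4/3}\le N_l^4$. By (3.8) and (3.12),

$$EN_kN_l\le n\sqrt{u_ku_l}\,\min\{H,\,L2^{-(l-k)/4}\}.$$

Summing gives $ET_n^2\le CnH(1+\log L)E\xi_0^2$.

To remove the smallness assumption when $nu\le1$, split $[1,n]$ into progressions with a large fixed step $m_0$. Each has coefficients $r(m_0k)$ and, for $n\ge m_0$, at most $2/(m_0u)$ terms. The case $n<m_0$ is trivial. Therefore

$$E\Big(\sum_{j\le n}|\xi_j|\Big)^2\le Cn\,e^{(1/\pi+\varepsilon)R(n)}E\xi_0^2\qquad(nu\le1). \tag{3.13}$$

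Together with (3.5), this proves (a). The same splitting, applied to (3.8), gives (3.13) under $(\alpha,\beta)$-mixing with the factor $e^{\kappa_0\Lambda(n)}$. □

**Proof of Theorem 2.1.** We may assume that $EX_0^2=1$. In (a) and (b), put $A=R$ and $q=3$. In (c), put $A=\Lambda$ and $r=\min\{1,4\lambda^{\gamma/2}\}$. Since $\gamma>1$ there, we can choose $q\in(2,3]$ with $\gamma/2+\gamma/q>1$.

Let $Q$ be as in Lemma 2.2. For a large constant $C_1$, put

$$J=\lceil C_1(1+Q(n))\rceil,\qquad l=\lceil2^{-J}n\rceil,\qquad n'=2^Jl.$$

Since $2^J=n^{\mathrm o(1)}$, we have $l\to\infty$ and $\|S_{n'}-S_n\|_2=\mathrm o(\sigma_n)$. From $Q(n)\le Q(l)+r(l)^{2/q}J$ we get $J=\mathrm O(1+Q(l))$.

In (a) and (b), monotonicity gives $r(l)Q(l)\le r(l)^{2/q}R(l)$. In (c), it gives $r(l)Q(l)\le16\lambda(l)^{\gamma/2+\gamma/q-1}\Lambda(l)$. In all cases,

$$R(n')-R(l)\le r(l)J=\mathrm o(1+A(l)). \tag{3.14}$$

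Let $X_j'$ and $X_j''$ be the centered versions of $X_j1\{X_j^2\le l\}$ and $X_j1\{X_j^2>l\}$, with partial sums $S_k'$ and $S_k''$. As $P(X_0^2>l)\le1/l$, we can apply (3.13) at length $l$, and then (3.5). Bound $\sigma_k^2$ below by Theorem 2.4(b) in case (a), and by $ck$ otherwise. The resulting constants in the exponent add up to less than $\kappa$. By (3.14), uniformly in $l\le k\le n'$,

$$E(S_k'')^2/\sigma_k^2\le Ce^{\kappa A(l)}E(X_0^2;X_0^2>l)\le CE\big(X_0^2e^{\kappa A(X_0^2)};X_0^2>l\big)\to0. \tag{3.15}$$

In particular, $\|S_k'\|_2\le2\sigma_k$ in this range for large $n$.

Put $a_k=\|S_k'\|_q$. Let $U,V$ be two sums of $k$ consecutive $X_j'$, separated by a gap $g$. By Hölder's inequality,

$$E|U|^{q-1}|V|\le a_k^{q-2}(E|UV|^{q/2})^{2/q}\le a_k^{q-2}\big(4\sigma_k^2+r(g)^{2/q}a_k^2\big).$$

Use $|U+V|^q\le|U|^q+|V|^q+C(|U|^{q-1}|V|+|U||V|^{q-1})$ and Young's inequality. For a large fixed $g$ and some $1<\theta<\sqrt2$,

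$$a_{2k}\le\theta a_k+C\sigma_k+2g\|X_0'\|_q.$$

Put $b_k=(a_k+2g\|X_0'\|_q/(\theta-1))/\sigma_k$. Since $\sigma_{2k}/\sigma_k\to\sqrt2$, we get $b_{2k}\le\theta'b_k+C$ with $\theta'<1$.

By Lemma 2.2, $|X_0'|\le2\sqrt l$, $R\le Q$ and the lower bound for $\sigma_l$, we have $b_l\le Ce^{CQ(l)}$. These constants do not depend on $C_1$. For large $C_1$,

$$b_{n'}\le C+C\theta'^Je^{CQ(l)}\le C.$$

So $S_n/\sigma_n$ is the sum of a term bounded in $L_q$ and a term tending to zero in $L_2$. Its square is uniformly integrable, and Lemma 2.1 applies. □

**Proof of Theorem 2.2.** *Step 1: rare clusters.* Fix $0<\eta\le\frac18$ and a large $N$. Put $L=\lceil e^{R(N)}\rceil$. For $1\le k\le N$, put

$$q(k)=\frac{(1-\eta)^2\,r(Lk/\eta)}{\pi k},\qquad p(k)=q(k)\prod_{i<k}(1-q(i)),$$

and let both vanish for $k>N$. Define $H$ by $\sum p(k)=1-1/H$, so that $H=\prod(1-q(k))^{-1}\le L$. We have $\sum_{k\le N}r(Lk/\eta)/k\ge R(N)-R(L/\eta)-C$ and $R(L/\eta)=\mathrm o(R(N))$. Hence

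$$\log H\ge\big((1-\eta)^2/\pi-\mathrm o(1)\big)R(N)\qquad(N\to\infty). \tag{3.16}$$

A cluster is a sequence $c=\pm\omega1_{\{t_1,\dots,t_m\}}$ on $\mathbb Z$, with $1\le m\le L$ and $1\le t_{i+1}-t_i\le N$. Give it the mass $\nu(c)=\theta\prod_{i<m}p(t_{i+1}-t_i)$. Here $\omega,\theta>0$ are parameters. With $\Pi$ as in Lemma 2.4, put $Y=\sum_c\Pi_c\,c$.

Let $\phi(c)$ depend only on the restriction of $c$ to $(-\infty,0]$, and $\psi(c)$ only on its restriction to $[n,\infty)$. Suppose that each vanishes when that restriction is zero. We claim that

$$\nu(|\phi\psi|)\le(1-\eta)\,r(n)\,\nu(\phi^2)^{1/2}\nu(\psi^2)^{1/2}. \tag{3.17}$$

Fix an initial part of a cluster, with $i<L$ points. Stopping there has relative mass 1. Continuing with a gap $k$ has relative mass $bp(k)$, where $b=\sum_{m<L-i}(1-1/H)^m\le H$. So, given that the next gap is at least $k$ or absent, it equals $k$ with probability

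$$\frac{bp(k)}{1+b\sum_{j\ge k}p(j)}\le\frac{p(k)}{1/H+\sum_{j\ge k}p(j)}=q(k).$$

The same holds with time reversed.

Fix an integer $0\le t<n$. Let $\phi_i^2$ be the integral of $\phi^2$ over clusters whose last point up to $t$ is $t+1-i$. Let $\psi_j^2$ be that of $\psi^2$ over clusters whose first point after $t$ is $t+j$. By Cauchy–Schwarz, clusters with both properties contribute at most $q(i+j-1)\phi_i\psi_j$ to $\nu(|\phi\psi|)$. Hilbert's matrix $(1/(i+j-1))$ has norm $\pi$. Hence clusters whose gap across $t+\frac12$ exceeds $\eta n/L$ contribute at most

$$(1-\eta)^2r(n)\,\nu(\phi^2)^{1/2}\nu(\psi^2)^{1/2}.$$

In any cluster, the shorter gaps cover at most $\eta n$ values of $t$. Averaging over $t$ proves (3.17).

By Lemma 2.4 and (3.17), $Y$ is of class $M(r)$. It is centered. Its covariances are nonnegative and vanish from lag $LN$ on. Let $\tau^2$ be their sum over all lags, and let $u$ be the mean number of clusters having a point at 0. Then $EY_0^2=\omega^2u$ and, since $L\ge H$,

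$$\frac{\tau^2}{\omega^2u}=\frac{\sum_{m\le L}m^2(1-1/H)^{m-1}}{\sum_{m\le L}m(1-1/H)^{m-1}}\ge cH. \tag{3.18}$$

*Step 2: Gaussian noise with small partial sums.* For every large $j_0$ we construct a centered Gaussian sequence $G$ with

$$\rho_G(n)\le\min\{r(n),r(2^{j_0})\},\qquad\mathrm{Var}\,S_n(G)=n\,e^{-(2/\pi+\mathrm o(1))R(n)}. \tag{3.19}$$

Its spectral density $f_G$ will satisfy, with absolute constants,

$$c\min\{1,(2^{j_0}|x|)^{1/2}\}\le f_G(x)\le C,\qquad|x|\le\pi. \tag{3.20}$$

Put $s_m(z)=\sum_{k\le m}(1/k-1/m)z^k$ and $P_j=s_{2^{j+1}}-s_{2^j}$. For $0\le x\le\pi$, $\mathrm{Im}\,s_m(e^{ix})$ is a Fejér mean of $(\pi-x)/2$. By the Fejér–Jackson inequality, it lies in $[0,\pi/2]$. The coefficients of $P_j$ are nonnegative, nonincreasing and at most $2^{-j-1}$, and $P_j(1)\uparrow\log2$. Thus

$$|P_j(e^{ix})-P_j(1)|\le2^{j+1}|x|,\qquad|P_j(e^{ix})|\le C/(2^j|x|). \tag{3.21}$$

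With a large absolute $C_2$, put

$$d_j=\frac{r(2^{j+2})}{\pi+C_2r(2^{j+2})},\qquad A_i=\prod_{j\ge i}(1-d_jP_j),\qquad f_G(x)=|A_{j_0}(e^{ix})|^2.$$

By (3.21), $A_i$ is bounded and analytic in the disc. Also $f_G(x)$ is within constant factors of

$$\prod_{j\ge j_0,\ 2^j|x|\le1}(1-d_jP_j(1))^2.$$

This gives (3.20). It also shows that $f_G$ is comparable to a slowly varying function of the form $\exp\{-(2/\pi+\mathrm o(1))R(1/|x|)\}$ as $x\to0$. Integration against the Fejér kernel gives the variance in (3.19).

Partial summation, the bounds on $\mathrm{Im}\,s_m$ and $\sum_j|\mathrm{Im}\,P_j|\le C$ give, on the circle,

$$|\bar A_i/A_i-1|\le2|\arg A_i|\le\pi d_i+Cd_i^2\le r(2^{i+2}).$$

For polynomials $U,V$, analyticity gives $\int zUV|A_i|^2=\int z(UA_i)(VA_i)(\bar A_i/A_i-1)$. By Lemma 2.3(b), the Gaussian sequence with spectral density $|A_i|^2$ has $\rho(1)\le r(2^{i+2})$. For $i\ge j_0$, $G$ is a moving average of that sequence of order less than $2^{i+1}$, and of order 0 if $i=j_0$. This proves the mixing bound in (3.19).

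*Step 3: cancelling the clusters.* Fix $Y$ and $\sigma>0$. Put

$$v(k)=\epsilon\,r(k+LN)/k\quad(1\le k\le M),$$

and $v(k)=0$ otherwise, with $\epsilon$ chosen so that $\sum v(k)=1$. Since $R(\infty)=\infty$, we have $\epsilon\to0$ as $M\to\infty$. The partial sums of $Y-v*Y$ have bounded variance, and $\|(v*Y)_0\|_4\le C\epsilon$ by finite dependence. We claim that

$$W=Y-v*Y+\sigma G$$

is of class $M(r)$ if $M$, and then $j_0$, are large enough. In this step, constants may depend on the law of $Y$ and on $\sigma$, but not on $M$, $j_0$ or $n$.

For $n>LN+M$, Lemma 2.3(a) gives $\rho_W(n)\le\rho_G(n)\le r(n)$. Let $n\le LN+M$. Take $j_0$ so large that $2^{j_0}\ge M$ and $r(2^{j_0})\le\frac12\eta\,r(LN+M)$.

Let $f,g$ be bounded functions of $\{W_j;j\le0\}$ and $\{W_j;j\ge n\}$, with variance 1. Put $\bar f=E(f\mid Y)$ and $\bar g=E(g\mid Y)$. Conditioning on $Y$ gives

$$\mathrm{Cov}(f,g)\le\tfrac12\eta\,r(n)+\mathrm{Cov}(\bar f,\bar g). \tag{3.22}$$

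Write $c=c^-+c^+$, where $c^+$ is the restriction of $c$ to $[n,\infty)$. Then $c^+$ is a cluster or zero. With $Z_c=\bar g(Y+c^-)-\bar g(Y)$ and $D_0=0$,

$$D_c\bar g=D_{c^+}\bar g+E_c,\qquad E_c=Z_c+D_{c^+}Z_c.$$

Let $\mathcal C$ be the set of clusters meeting $(-\infty,0]$. We show that

$$\sum_c\nu(c)E(JE_c)^2\le C\epsilon^2,\qquad\sum_{c\in\mathcal C}\nu(c)E(JE_c)^2\le C\epsilon^2r(n)^2. \tag{3.23}$$

Adding $c^-$ shifts the future of $W$ by $h_c=-(v*c^-)1_{[n,\infty)}$. This sequence is supported on $[n,n+M)$. For any $h$ with that support, $|\hat h|^2\le M\|h\|_2^2$. So (3.20) bounds its Cameron–Martin norm for $\sigma G$:

$$\|h\|_*^2\le C\int|\hat h|^2/f_G\le C\|h\|_2^2.$$

The map $a\mapsto\sum\nu(c)a_c\,c^-$ is bounded from $\ell_2(\nu)$ to $\ell_2$, because clusters have bounded length and finitely many shapes. By Hilbert's inequality, the Gram kernel $(h_c,h_{c'})_*$ therefore has norm at most $C\epsilon^2$ on $\ell_2(\nu)$. For $c\in\mathcal C$, only lags $k\ge n-LN$ occur, and there $v(k)\le\epsilon r(n)/k$. So its norm on $\mathcal C$ is at most $C\epsilon^2r(n)^2$.

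By the Cameron–Martin formula, $Z_c=E(g(\ell_c-1)\mid Y)$, where the likelihood ratios $\ell_c$ have covariances $\exp\{(h_c,h_{c'})_*\}-1$. Schur's bound for entrywise products of positive kernels shows that this kernel has norm at most $\exp\{\sup\|h_c\|_*^2\}\le C$ times that of the Gram kernel. By duality,

$$\sum_c\nu(c)Z_c^2\le C\epsilon^2\,\mathrm{Var}(g\mid Y),$$

with the extra factor $r(n)^2$ on $\mathcal C$. This proves (3.23) for the terms $Z_c$.

The term $D_{c^+}Z_c$ vanishes unless both $c^-$ and $c^+$ are nonzero. There are boundedly many such clusters. For each, Lemma 2.4 gives

$$\nu(c^+)E(JD_{c^+}Z_c)^2\le EZ_c^2\le C\epsilon^2.$$

Such a cluster can belong to $\mathcal C$ only if $n\le LN$, and then $r(n)\ge r(LN)>0$. This completes (3.23).

Now expand $\mathrm{Cov}(\bar f,\bar g)$ by Lemma 2.4. Note that $D_c\bar f=0$ outside $\mathcal C$. Apply (3.17) pointwise to $\phi(c)=JD_c\bar f$ and $\psi(c)=JD_{c^+}\bar g$. We have $E\nu(\phi^2)\le1$, and $E\nu(\psi^2)\le(1+C\epsilon)^2$ by (3.23). Hence, for large $M$,

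$$\mathrm{Cov}(\bar f,\bar g)\le(1-\eta)r(n)(1+C\epsilon)+C\epsilon\,r(n)\le(1-\tfrac12\eta)r(n).$$

With (3.22), this proves the claim.

*Step 4: assembling the example.* Put $\mu=2/\pi$ in case (a) and $\mu=0$ in case (b). At stage $k\ge1$, put

$$\eta=2^{-k-2},\qquad\kappa_k=\mu+1/\pi-2\eta,\qquad\Phi_k(x)=x^2e^{\kappa_kR(x^2)}.$$

Then $\Phi_k(ax)\le ea^4\Phi_k(x)$ for $a\ge1$, and $x^2\le\Phi_k(x)\le C(x^2+x^4)$.

Take $Y^{(k)}$ from Step 1, put $n_k=2LN$, and choose $\theta$ and $\omega$ so that

$$u=\eta/n_k,\qquad\tau^2=\tau_k^2=e^{(\eta-\mu)R(N)}.$$

Then

$$P\big(S_{n_k}(Y^{(k)})\ne0\big)\le\eta,\qquad\mathrm{Var}\,S_{n_k}(Y^{(k)})\ge\tfrac12n_k\tau_k^2. \tag{3.24}$$

Both $n_k$ and $\omega^2$ are at most $Ne^{CR(N)}$, and $R(Ne^{CR(N)})\sim R(N)$. Also $|Y_0^{(k)}|$ is at most $\omega$ times a Poisson variable of mean $u$. By (3.16) and (3.18), as $N\to\infty$,

$$E\Phi_k(Y_0^{(k)})\le Cu\,\Phi_k(\omega)\le C\tau_k^2H^{-1}e^{(\kappa_k+\mathrm o(1))R(N)}\le Ce^{-(\eta(1-2/\pi)-\mathrm o(1))R(N)}\to0.$$

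In case (a), let $X^{(k)}$ be the sequence $W$ of Step 3 with $\sigma^2=\eta\tau_k^2$. In case (b), let $X^{(k)}=Y^{(k)}$. Choosing $N$, then $M$, then $j_0$ large, we can arrange that

$$E\Phi_k(X_0^{(k)})\le32^{-k}\min\{1,\ \tau_i^2/n_i\ (i<k)\}, \tag{3.25}$$

$$\mathrm{Var}\,S_{n_k}(X^{(k)}-Y^{(k)})+\sum_{i<k}\mathrm{Var}\,S_{n_k}(X^{(i)})\le C\eta\,n_k\tau_k^2, \tag{3.26}$$

with an absolute $C$. For the sum in (3.26), use (3.19) and the cancellation in Step 3 in case (a). In case (b), use that $\tau_k\to\infty$ as $N\to\infty$.

Take the $X^{(k)}$ independent and put $X=\sum_kX^{(k)}$. By Lemma 2.3(a), $X$ is of class $M(r)$. Since $|X_0|\le\sup_k2^k|X_0^{(k)}|$, (3.25) gives (1.1) for all $\kappa<\mu+1/\pi$. In case (a), the Gaussian part of $X^{(1)}$ forces $\sigma_n^2\to\infty$. In case (b), all covariances are nonnegative, so $\sigma_n^2\ge nEX_0^2$.

Finally, (3.25) gives $\sum_{i>k}\mathrm{Var}\,S_{n_k}(X^{(i)})\le32^{-k}n_k\tau_k^2$. With (3.26),

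$$\mathrm{Var}\,S_{n_k}(X-Y^{(k)})=\mathrm o(n_k\tau_k^2).$$

By (3.24), $\sigma_{n_k}^2\ge\frac13n_k\tau_k^2$ for large $k$, and $S_{n_k}/\sigma_{n_k}\to0$ in probability. □

**Proof of Theorem 2.3.** Functions of $X_j^*$ have coefficients at most $r(k-i_d)$ for $k>i_d$. This changes $R$ by a bounded amount. With $K_j(y)=h_j^{-d}K((x-y)/h_j)$,

$$n\hat f_n(x)=\sum_{j\le n}K_n(X_j^*)+\sum_{k<n}\sum_{j\le k}(K_k-K_{k+1})(X_j^*).$$

We have $|K_k|\le Ch_k^{-d}$ and $|K_k-K_{k+1}|\le Ch_k^{-d}/k$. Both functions vanish outside a set of probability $\mathrm O(h_k^d)$. Put

$$H_k=\exp\{(2R(k)-R(h_k^{-d}))/\pi+\varepsilon R(k)\},$$

which is slowly varying. Apply Theorem 2.4(a) to each sum over $j$. The standard deviation of $n\hat f_n(x)$ is then at most

$$C(nh_n^{-d}H_n)^{1/2}+C\sum_{k<n}k^{-1}(kh_k^{-d}H_k)^{1/2}\le C(nh_n^{-d}H_n)^{1/2},$$

by Karamata's theorem. □
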